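\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsmis}{\varepsilon_{\mathrm{mis}}}
\newcommand{\epstol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\leak}{\mathrm{leak}}

\begin{document}

\title{Dimension-Free Error in Polynomial Time for\\ Misspecified Linear Markov Decision Processes}
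\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a Markov decision process with horizon $H$ is within $\epsmis$ of being linear in $d$ known features. The best published guarantee for an efficient algorithm is a loss of order $\sqrt d H^2\epsmis$ per episode, and the factor $\sqrt d$ is necessary when there are exponentially many actions. We show that with few actions the dimension can be removed entirely. For $A$ actions and i.i.d.\ initial states, we give an algorithm that runs in time polynomial in all parameters and loses $O(A^2H^2\epsmis)$, up to a tolerance chosen by the user. For an arbitrary fixed sequence of initial states, the loss is $O(A^{5/2}H^2\epsmis)$. The algorithm needs neither a simulator nor the value of $\epsmis$. For constant $A$, both bounds are optimal up to a constant factor. We also show that efficient statistical query algorithms must pay some power of $A$. The main idea is to make each regression accurate on many overlapping neighborhoods at once, and to learn these neighborhoods by semidefinite programming.
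\end{abstract}

\section{Introduction}

Linear models of an environment are only approximately correct, so it matters how much a learning algorithm magnifies their error. The standard model for this question is the misspecified linear Markov decision process (MLMDP) of \citet{jin}. In it, rewards and transition probabilities are within $\epsmis$ of linear functions of $d$ known features. \citet{vial} gave an efficient algorithm that does not know $\epsmis$ and whose regret per episode approaches $\sqrt dH^2\epsmis$, up to logarithmic factors.

The factor $\sqrt d$ undermines the usual remedy for a poor model, which is to add features. Unless $\epsmis$ decreases faster than $d^{-1/2}$, a richer model gives no better guarantee. The factor is usually attributed to the lower bounds of \citet{du} and \citet{lattimore}. However, those bounds need either exponentially many actions or a weaker notion of approximate linearity. They leave open what an efficient algorithm can do in an MLMDP with, say, two actions. Writing $A$ for the number of actions and $\epstol$ for a tolerance chosen by the user, we ask for the following.
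\begin{enumerate}[label=(P\arabic*),itemsep=0pt,topsep=0pt]
\item\label{p1} {\bf Dimension-free error:} The regret per episode approaches $\poly(A,H)\max\{\epsmis,\epstol\}$, with no dependence on $d$, even logarithmic.
\item\label{p2} {\bf Polynomial complexity:} The memory, the time per episode, and the number of episodes needed to reach this level are $\poly(d,H,A,1/\epstol)$.
\item\label{p3} {\bf Unknown misspecification:} The algorithm is not told $\epsmis$.
\end{enumerate}
These strengthen the three requirements of \citet{vial}. To our knowledge, no published algorithm meets both \ref{p1} and \ref{p2}, even with two actions, a fixed initial state and known $\epsmis$.

\begin{table}[t]
\centering
\caption{Loss per episode due to misspecification. The first three rows hide logarithmic factors; the last three hide only absolute constants.}\label{tab}
\begin{tabular}{llc}
\hline
{\bf Result} & {\bf Loss} & {\bf Polynomial time}\\
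\hline
\citet{jin} & $dH^2\epsmis$ & Yes\\
\citet{zanette} & $\sqrt dH^2\epsmis$ & No\\
\citet{vial} & $\sqrt dH^2\epsmis$ & Yes\\
Theorem \ref{thmIID} (i.i.d.\ initial states) & $A^2H^2\epsmis$ & Yes\\
Theorem \ref{thmArb} (any fixed initial states) & $A^{5/2}H^2\epsmis$ & Yes\\
Lower bound for $A=2$ (Proposition \ref{propH}) & $H^2\epsmis$ & --\\
\hline
\end{tabular}
\end{table}

{\bf Contributions:}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf The \texttt{Local-LSVI} algorithm:} Sections \ref{secIdea} and \ref{secAlg} develop a form of least-squares value iteration in which each fit must be accurate under polynomially many reweightings of the data. We prove that learned reweightings can stand in for the ability to reset the environment.
\item {\bf Dimension-free guarantees:} Section \ref{secResults} establishes \ref{p1}, \ref{p2} and \ref{p3} under the usual MLMDP assumption. See Table \ref{tab}.
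\item {\bf Lower bounds:} Section \ref{secOther} shows that the factor $H^2$ is necessary, and that a power of $A$ is necessary for efficient statistical query algorithms.
\end{itemize}

\subsection{Related work}

{\bf Lower bounds:} \citet{lattimore} obtain the factor $\sqrt d$ from a bandit with exponentially many arms. \citet{du} use two actions, but they measure error in the value functions or in individual transition probabilities. An MLMDP is instead close to linear in total variation.

{\bf Dimension-free error:} For $H=1$, \citet{foster} achieve $\sqrt A\,\epsmis$ efficiently. For MDPs, the amplification has been removed or reduced under additional structure, such as state aggregation \citep{dong}, anchor states \citep{yang} or a known partition into locally linear regions \citep{maran24}. \citet{maran26} reduce it in kernel optimization under spectral assumptions. The closest result to ours is that of \citet{amortila}. They remove the amplification in MDPs with bounded coverability, a property that MLMDPs with few actions have approximately. Their regression procedure solves a nonconvex minimax problem and is not known to be efficient for linear classes.

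{\bf Techniques:} \citet{golowich} introduced \emph{emulators} to study sparse linear MDPs. These are linear transition models supported on sampled states and found by convex programming. We borrow that object, but fit it locally and use it to define regression weights. Demanding accuracy on many overlapping groups is the theme of multicalibration \citep{hebert}. Our outer loop combines policy covers \citep{agarwal} with optimism in the style of R-max \citep{brafman}, and its analysis is a coverability argument \citep{xie}.

\section{Preliminaries}

{\bf Finite-horizon MDP:} The state space $\S$ may be infinite, and the action set $\A$ has size $A\ge2$. At step $h\in[H]$, the pair $z=(s,a)$ generates a reward in $[0,1]$ with mean $r_h(z)$ and, if $h<H$, a next state from $P_h(\cdot|z)$. Given $z$, both are independent of the past. We write $V_h^\pi$ and $V_h^\star$ for the value of a policy $\pi$ and the optimal value. For $f:\S\to\R$, let $P_hf(z)=\int f\,dP_h(\cdot|z)$ and $\bar P_hf(s)=A^{-1}\sum_aP_hf(s,a)$. Functions indexed by a step beyond $H$ are zero.

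{\bf MLMDP:} We use the assumption of \citet{jin} and \citet{vial}. Let $B=\sqrt d$.

\begin{ass}[MLMDP]\label{ass}
There is a known map $\phi:\S\times\A\to\R^d$ with $\|\phi\|_2\le1$. For each $h$, there are an unknown $\theta_h\in\R^d$ and an unknown $\R^d$-valued measure $\mu_h$ such that, for all $z$,
\[
|r_h(z)-\phi(z)^\tr\theta_h|\le\epsmis,\qquad \|P_h(\cdot|z)-\phi(z)^\tr\mu_h\|_1\le\epsmis .
\]
Moreover, $\|\theta_h\|_2\le B$, and the variation measure $\bar\mu_h(ds)=\|\mu_h(ds)\|_2$ has total mass at most $B$.
\end{ass}

We write $\mu_h(f)=\int f\,d\mu_h$, and similarly for other measures. Also, $\bar\phi(s)=A^{-1}\sum_a\phi(s,a)$, $x_+=\max\{x,0\}$, and $\|u\|_\Sigma^2=u^\tr\Sigma u$.

{\bf Regret and computation:} If episode $k$ starts at $s_1^k$ and uses policy $\pi_k$, the regret is $R(K)=\sum_{k\le K}(V_1^\star-V_1^{\pi_k})(s_1^k)$. The learner only runs whole episodes, and it evaluates $\phi$ only at states it has visited. Time is counted in arithmetic operations and feature evaluations.

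\section{From bandits to neighborhoods}\label{secIdea}

This section gives the intuition for the algorithm.

{\bf Warm-up: one step.} Let $H=1$, and run least squares on data collected with uniform actions. With enough data, the root-mean-square error is $O(\epsmis)$ in any dimension. Passing from uniform actions to any other policy costs a factor $\sqrt A$. For larger $H$, a policy can also concentrate on states that form a $1/\poly(d)$ fraction of the data. This is how $d$ enters the error.

{\bf With resets.} Under any policy, the law of $s_{h+1}$ is a mixture of the distributions $P_h(\cdot|z)$. If we could sample each of them repeatedly, we could look for one linear fit that is accurate on all of them. This is a convex problem, and its solution is accurate under every policy. But an online learner may never see the same $z$ twice.

{\bf Without resets.} We instead learn a linear model of the transitions, supported on sampled states. For each $z$, its transition weights define a reweighting of the data, which we call a neighborhood. The difficulty is that we can only test the model efficiently on linear functions of the next state, whereas the size $f$ of a regression error is a nonlinear function.

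We therefore look two steps ahead. If $f\ge0$, then $\max_aP_{h+1}f\le A\bar P_{h+1}f$, and $\bar P_{h+1}f$ is nearly linear whatever $f$ is. So the environment's own transition at step $h+1$ turns $f$ into a function on which the model at step $h$ can be tested. The model's error on that function is in turn a regression error at step $h$, and we control it using the neighborhoods of step $h$. Crucially, this new error is $O(\epsmis)$ for every $f$ with values in $[0,1]$. As a result, the factors of $A$ do not compound over the horizon.

\section{MLMDP algorithm}\label{secAlg}

Assume for now that initial states are i.i.d. Given $\epstol\le1/4$, set
\[
N=\Big\lceil\frac{2B}{\epstol^2}\Big\rceil,\quad \zeta=\frac{\epstol}{2NHA},\quad D=\frac{2AHB}{\zeta\epstol},\quad D'=\frac{4DHB}{\epstol^2},\quad \xi=\frac{\zeta\epstol^2}{50d}.
\]
Here $N$ is the number of rounds, $\zeta$ is the fraction of the data that may receive an exploration bonus, $D$ caps the density of a neighborhood, and $\xi$ is a statistical tolerance. The larger cap $D'$ enters only the analysis and the batch size $n$, which is specified in Lemma \ref{lemConc}. Algorithm \ref{alg} tries each guess $\eps\in\mathcal E=\{2^j\epstol:j\ge0\}\cap(0,1/2]$ for the misspecification. Each round has three parts.

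\begin{algorithm}[t]
\caption{\texttt{Local-LSVI}$(\epstol,\delta)$}\label{alg}
\For{$\eps\in\mathcal E$}{
Let $\pi^0$ be the uniform policy\;
\For{round $k=1,\dots,N$}{
Collect batches $1,\dots,H$ using $\pi^0,\dots,\pi^{k-1}$\;
Set $\Nb_1=\Nb_2=\{(1/n,\dots,1/n)\}$ and $\beta_{H-1}=\beta_H=0$\;
\lFor{$h=1,\dots,H-2$}{solve \eqref{e1}--\eqref{e4} to obtain $\beta_h$ and $\Nb_{h+2}$}
\lFor{$h=H,\dots,1$}{solve \eqref{val} to obtain $w_h$, $Q_h$ and $V_h$}
Let $\pi^k$ be greedy with respect to $Q_1,\dots,Q_H$\;
}}
Estimate the value of every policy found to within $H\epstol$ by rollouts, and return the best\;
\end{algorithm}

{\bf Data.} The \emph{exploration policy} of round $k$ draws $j\in\{0,\dots,k-1\}$ and $\tau\in[H]$ uniformly. It follows $\pi^j$ before step $\tau$ and acts uniformly from then on. Batch $h$ consists of $n$ fresh episodes of this policy, with $\tau$ replaced by $\min\{\tau,h-1\}$. When discussing step $h$, we write $(s_i,a_i,r_i,s_i')$ for the step-$h$ transition in episode $i$ of batch $h$, and $Z_h=\{s_1,\dots,s_n\}\times\A$.

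A \emph{neighborhood} at step $h$ is a vector $\nu\in[0,D/n]^n$ of weights on batch $h$, with $\|\nu\|_1\le2$. We define
\[
\nu[f]=\sum_i\frac{\nu_i}{A}\sum_af(s_i,a),\qquad \Sigma_\nu=\nu[\phi\phi^\tr],\qquad C_\nu=\sum_i\nu_i\,\phi(s_i,a_i)\bar\phi(s_i')^\tr .
\]
The algorithm builds a list $\Nb_h$ of at most $nA$ neighborhoods for each step.

{\bf Forward pass.} Fix $h\le H-2$. Let $y_1,\dots,y_n$ be the states at step $h+1$ in batch $h+2$. An \emph{emulator} consists of vectors $m_1,\dots,m_n,\beta\in\R^d$, where $\phi(z)^\tr m_l$ models the probability of moving from $z$ to $y_l$. Let $M=\sum_lm_l\bar\phi(y_l)^\tr$, and define the bonus $b_\beta(z)=(\phi(z)^\tr\beta-\eps)_+/\eps$. For nonnegative weights $q$ on the $2n$ points $y_1,\dots,y_n,s_1',\dots,s_n'$, let
\[
J_\nu(M,q)=\begin{pmatrix}\Sigma_\nu&\Sigma_\nu M-C_\nu\\(\Sigma_\nu M-C_\nu)^\tr&\sum_yq(y)\bar\phi(y)\bar\phi(y)^\tr\end{pmatrix}.
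\]
We search for an emulator and weights $(q^\nu)_{\nu\in\Nb_h}$ satisfying the convex constraints
\begin{align}
&\textstyle\sum_l\|m_l\|_2\le2B,\qquad \|\beta\|_2\le2B,\tag{E1}\label{e1}\\
&\textstyle\sum_l|\phi(z)^\tr m_l|\le2,\qquad\sum_l\big(|\phi(z)^\tr m_l|-\frac Dn\big)_+\le\phi(z)^\tr\beta+3\eps\qquad(z\in Z_h),\tag{E2}\label{e2}\\
&\textstyle\frac1n\sum_i\max_ab_\beta(s_i,a)\le\zeta,\tag{E3}\label{e3}\\
&\|q^\nu\|_1\le6\eps^2,\qquad J_\nu(M,q^\nu)\succeq-\xi I\qquad(\nu\in\Nb_h).\tag{E4}\label{e4}
\end{align}
We then set $\beta_h=\beta$ and
\[
\Nb_{h+2}=\{\nu^z:z\in Z_h\},\qquad \nu^z_l=\min\{|\phi(z)^\tr m_l|,\,D/n\}.
\]

{\bf Backward pass.} Given $V_{h+1}$, let $c_\nu=\sum_i\nu_i\phi(s_i,a_i)(r_i+V_{h+1}(s_i'))/(2H)$. We find $w_h$ with
\begin{equation}\label{val}
\|w_h\|_2\le2B,\qquad\|\Sigma_\nu w_h-c_\nu\|_{(\Sigma_\nu+\xi I)^{-1}}\le2\eps\qquad(\nu\in\Nb_h),
\end{equation}
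and set
\begin{equation}\label{Q}
Q_h(z)=\min\big\{H,\ 2H(\phi(z)^\tr w_h)_++Hb_{\beta_h}(z)\big\},\qquad V_h(s)=\max_aQ_h(s,a).
\end{equation}
Both programs are solved by the ellipsoid method with a polynomial iteration limit. If it finds no solution, all variables are set to zero.

\begin{rem}[The constraints]
Constraint \eqref{e4} certifies that, on each neighborhood, the emulator predicts every \emph{bounded} linear function to within $O(\eps)$. The weights $q$ let this certificate use the function's supremum norm, which does not grow with $d$. Constraint \eqref{e2} gives a bonus to pairs whose predicted successors are too concentrated to support a regression. Constraint \eqref{e3} makes such pairs rare in the data.
\end{rem}

\section{Main results}\label{secResults}

Throughout, $O(\cdot)$ hides only absolute constants, and $\poly$ denotes a polynomial of fixed degree.

\begin{thm}[I.i.d.\ initial states]\label{thmIID}
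Suppose Assumption \ref{ass} holds, the initial states are i.i.d., and $\epstol,\delta\in(0,1/4]$. Algorithm \ref{alg} uses $\poly(d,H,A,1/\epstol,\log(1/\delta))$ episodes and time. With probability at least $1-\delta$, it returns a policy $\pi$ with
\[
\E\big[V_1^\star(s_1)-V_1^\pi(s_1)\big]=O\big(A^2H^2\max\{\epsmis,\epstol\}\big).
\]
\end{thm}

If the initial states are arbitrary, past data need not resemble future data in the first few steps of an episode. It turns out to be enough to fit the first three steps by online convex optimization. Appendix \ref{appArb} gives this variant, which satisfies \ref{p1}, \ref{p2} and \ref{p3}.

\begin{thm}[Arbitrary initial states]\label{thmArb}
There is an algorithm with input $\epstol\in(0,1/4]$ whose memory and time per episode are $\poly(d,H,A,1/\epstol)$ and which has the following guarantee. Under Assumption \ref{ass}, for any fixed sequence of initial states and any $\delta\in(0,1/4]$, with probability at least $1-\delta$, for all $K$,
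\[
R(K)\le\poly(d,H,A,1/\epstol)\log(1/\delta)+O\big(A^{5/2}H^2K\max\{\epsmis,\epstol\}\big).
\]
\end{thm}

Choosing $d$ and $\epstol$ in Theorem \ref{thmIID} according to the target accuracy gives the following.

\begin{cor}[Any polynomial approximation rate suffices]
Fix $c>0$. Suppose that for every $d$ we are given features satisfying Assumption \ref{ass} with $\epsmis\le d^{-c}$. Then, for i.i.d.\ initial states, an $\eta$-optimal policy can be learned with probability $1-\delta$ in time polynomial in $H$, $A$, $1/\eta$ and $\log(1/\delta)$.
\end{cor}

\begin{rem}[Comparison to prior work]
A loss of $\sqrt dH^2\epsmis$ gives the corollary only for $c>1/2$. Theorems \ref{thmIID} and \ref{thmArb} improve on that loss when $A\ll d^{1/4}$ and $A\ll d^{1/5}$, respectively. On the other hand, our polynomials have much higher degree than those of \citet{vial}, and we do not obtain their $\sqrt K$ statistical term. Theorem \ref{thmArb} also does not cover initial states chosen in reaction to the learner.
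\end{rem}

The proof of Theorem \ref{thmIID}, in Appendix \ref{appIID}, has four steps.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item The emulator program is feasible, because an importance-weighted sample of $\mu_h$ solves it (Claim \ref{clmRef}).
\item Every solution of either program is accurate on every neighborhood (Lemma \ref{lemEst}).
\item A function that is small on all neighborhoods at step $h+2$ can be traded for one that is small on all neighborhoods at step $h$, at an additive cost of $O(A^2\eps)$ (Lemmas \ref{lemTwo} and \ref{lemMulti}). This is the heart of the proof. It does not require the neighborhoods to be close to true transition distributions.
\item The bonuses are small on average over the rounds (Claim \ref{clmCover}).
\end{itemize}

\section{Other results}\label{secOther}

We give two lower bounds, both proved in Appendix \ref{appProps}. The first is elementary. It shows that our theorems are tight for constant $A$, whatever the running time.

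\begin{prop}\label{propH}
Let $A=2$, $d=4$, $H\ge2$ and $\epsmis\le1/H$. For every algorithm and every $K$, some MLMDP with i.i.d.\ initial states has $\E R(K)=\Omega(H^2K\epsmis)$.
\end{prop}

The second concerns the dependence on $A$, already for $H=1$. A \emph{statistical query} with tolerance $t$ specifies a $[-1,1]$-valued function of the state, a uniform action and the reward. It receives the function's mean, up to an adversarial error of at most $t$.

\begin{prop}\label{propSQ}
For every $C\ge1$ there is $c>0$ such that the following holds for all sufficiently large powers of two $A$ and infinitely many $d$. Every algorithm making at most $d^C$ statistical queries with tolerance $d^{-C}$ fails on some MLMDP with $H=1$ and $\epsmis\le A^{-c}$: with probability at least $1/2$, its policy is suboptimal by at least $1/8$.
\end{prop}

For algorithms outside the statistical query model, Proposition \ref{propSQ} is only evidence of hardness.

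\section{Conclusion}

With a constant number of actions, the price of misspecification in a linear MDP is $\Theta(H^2\epsmis)$ per episode for $\epsmis\le1/H$, and a polynomial-time algorithm attains it. Three questions remain. Can $A^2$ be reduced to the $\sqrt A$ known for bandits? Can the statistical term be made $\poly(d,H,A)\sqrt K$? Can adaptively chosen initial states be handled?

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal} A.~Agarwal, M.~Henaff, S.~Kakade, and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.
\bibitem[Amortila et~al.(2024)]{amortila} P.~Amortila, T.~Cao, and A.~Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. \emph{COLT}, 2024.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
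\bibitem[Blum et~al.(1994)]{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Brafman and Tennenholtz(2002)]{brafman} R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.
\bibitem[Buhrman et~al.(1999)]{buhrman} H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}, 1999.
\bibitem[Dachman-Soled et~al.(2015)]{dachman} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.
\bibitem[Dong et~al.(2019)]{dong} S.~Dong, B.~Van~Roy, and Z.~Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
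\bibitem[Du et~al.(2020)]{du} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Foster and Rakhlin(2020)]{foster} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Golowich et~al.(2024)]{golowich} N.~Golowich, A.~Moitra, and D.~Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. \emph{STOC}, 2024.
\bibitem[Gr\"otschel et~al.(1988)]{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert} U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[Jin et~al.(2020)]{jin} C.~Jin, Z.~Yang, Z.~Wang, and M.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
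\bibitem[Lattimore et~al.(2020)]{lattimore} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Maran et~al.(2024)]{maran24} D.~Maran, A.~M.~Metelli, M.~Papini, and M.~Restelli. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. \emph{NeurIPS}, 2024.
\bibitem[Maran and Szepesv\'ari(2026)]{maran26} D.~Maran and C.~Szepesv\'ari. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
\bibitem[Shalev-Shwartz(2012)]{shalev} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem[Vial et~al.(2021)]{vial} D.~Vial, A.~Parulekar, S.~Shakkottai, and R.~Srikant. Improved algorithms for misspecified linear Markov decision processes. arXiv:2109.05546, 2021.
\bibitem[Xie et~al.(2023)]{xie} T.~Xie, D.~Foster, Y.~Bai, N.~Jiang, and S.~Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
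\bibitem[Yang and Wang(2019)]{yang} L.~Yang and M.~Wang. Sample-optimal parametric Q-learning using linearly additive features. \emph{ICML}, 2019.
\bibitem[Zanette et~al.(2020)]{zanette} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Theorem \ref{thmIID} proof}\label{appIID}

Both theorems are trivial if $\bar\eps=\max\{\epsmis,\epstol\}$ exceeds $1/4$. Otherwise, fix a guess $\eps\in\mathcal E\cap[\bar\eps,2\bar\eps]$. For bounded $f$, Assumption \ref{ass} gives
\begin{equation}\label{lin}
|P_hf-\phi^\tr\mu_h(f)|\le\eps\|f\|_\infty,\qquad\|\mu_h(f)\|_2\le B\|f\|_\infty .
\end{equation}
We work within one round, conditionally on the earlier ones, and add a superscript $k$ only when comparing rounds.

\subsection{Simple results}

Let $\lambda_h$ be the law of the step-$h$ state under the exploration policy, and let $\lambda_h'$ be its law in batch $h$. We use three facts.
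\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item The points $y_l$ of the step-$h$ emulator are i.i.d.\ from $\lambda_{h+1}$.
\item $\lambda_h\le A\lambda_h'$, since before step $h$ the two policies differ only in that batch $h$ acts uniformly at step $h-1$.
\item The law of $s_i'$ in batch $h$ is at most $H\lambda_{h+1}$, since any distribution of the switching time is at most $H$ times the uniform one.
\end{itemize}

For $h\ge2$, let $\varrho_h=d\bar\mu_{h-1}/d\lambda_h$, with value $\infty$ on the singular part. The set $\Out_h(x)=\{\varrho_h>x\}$ consists of undersampled states, and
\begin{equation}\label{out}
\bar\mu_{h-1}\le x\lambda_h\ \text{ off }\Out_h(x),\qquad\lambda_h\le\bar\mu_{h-1}/x\ \text{ on }\Out_h(x),\qquad\lambda_h(\Out_h(x))\le B/x .
\end{equation}
Let $\tilde P_h(\cdot|z)$ be the minimum of the measures $P_h(\cdot|z)$ and $\bar\mu_h$. Because $\phi(z)^\tr\mu_h\le\bar\mu_h$, taking this minimum removes mass at most $\eps$. For a policy $\pi$ and an initial distribution, define
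\[
\leak_h(\pi)=\E_\pi\,\tilde P_{h-1}\big(\Out_h(NH)\,\big|\,s_{h-1},a_{h-1}\big).
\]

\begin{clm}[Coverage]\label{clmCover}
Let $h\ge2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item If $f:\S\to[0,1]$ has $\lambda_h'(f)\le2\zeta$, then $\E_\pi f(s_h)\le2\eps+\leak_h(\pi)$ for any policy and any initial distribution.
\item $N^{-1}\sum_{k=1}^N\leak_h^k(\pi^k)\le\eps^2$.
\end{enumerate}
\end{clm}
\begin{proof}
(a) Replacing $P_{h-1}$ by $\tilde P_{h-1}$ costs at most $\eps$. By \eqref{out}, the states outside $\Out_h(NH)$ then contribute at most $NH\lambda_h(f)\le2NHA\zeta\le\eps$.

(b) Write $\E_{\pi^k}\tilde P_{h-1}(\cdot|s_{h-1},a_{h-1})=p_k\bar\mu_{h-1}$, where $0\le p_k\le1$. The exploration policy follows each earlier policy up to step $H$ with probability at least $1/(NH)$, so
\begin{equation}\label{dom}
\textstyle\sum_{1\le j<k}p_j\bar\mu_{h-1}\le NH\lambda_h^k .
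\end{equation}
By \eqref{out}, $\sum_{j<k}p_j\le1$ almost everywhere on $\Out_h^k(NH)$. Hence
\[
\sum_k\leak_h^k(\pi^k)\le\int\sum_kp_k\mathbf 1\Big\{\sum_{j<k}p_j\le1\Big\}\,d\bar\mu_{h-1}\le2B\le N\eps^2.\qedhere
\]
\end{proof}

\subsection{Concentration}

Call a sum \emph{standard} if it has at most $2n$ conditionally independent terms, each of absolute value at most $4D'/n$. Call it \emph{typical} if it is within $\xi/(8d)$ of its conditional mean. By Hoeffding's inequality, a standard sum fails to be typical with probability at most
\begin{equation}\label{hoef}
2\exp\big(-n\xi^2/(64dD')^2\big).
\end{equation}
For $h\ge3$, the list $\Nb_h$ depends only on batches with smaller indices and on the step-$(h-1)$ states of batch $h$. Given these, the episodes of batch $h$ continue independently under the uniform policy.

We first construct a \emph{reference emulator} at step $h$. Abbreviate $\Out=\Out_{h+1}(D)$ and $\Out'=\Out_{h+1}(D')$. Let $\varrho$ equal $\varrho_{h+1}$ off $\Out'$ and zero on $\Out'$, and let $\mu^\circ$ be the restriction of $\mu_h$ to the complement of $\Out'$. Define
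\[
m_l^\circ=\frac{\varrho(y_l)}{n}\frac{d\mu_h}{d\bar\mu_h}(y_l),\qquad\beta^\circ=\mu_h(\Out),\qquad M^\circ=\sum_lm_l^\circ\bar\phi(y_l)^\tr .
\]
Then $\E\sum_lf(y_l)m_l^\circ=\mu^\circ(f)$ for any bounded $f$. Let $\Delta_z=\phi(z)^\tr\mu^\circ-P_h(\cdot|z)$, and note that
\begin{equation}\label{ez}
e(z):=\|\Delta_z\|_1\le\eps+P_h(\Out'|z).
\end{equation}

\begin{clm}[Reference emulator]\label{clmRef}
Each statement below holds whenever certain $\poly(n,A,d)$ standard sums are typical.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item $(m^\circ,\beta^\circ)$ satisfies \eqref{e1}--\eqref{e3} with slack $\xi/2$.
\item Suppose that, given states $s_1,\dots,s_n$ and a neighborhood $\nu$, the points $y_l\sim\lambda_{h+1}$ and the uniform-action transitions $(a_i,s_i')$ are independent. Then there is $q\ge0$ with $\|q\|_1\le\nu[e^2]+\xi$ and $J_\nu(M^\circ,q)\succeq-(\xi/2)I$.
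\item $\nu[e^2]\le5\eps^2$ for all $\nu\in\Nb_h$.
\end{enumerate}
\end{clm}
\begin{proof}
(a) It suffices to bound the means, since each bound leaves room well above $\xi$. We have $\E\sum_l\|m_l^\circ\|_2\le B$ and $\|\beta^\circ\|_2\le B$. Given $z\in Z_h$, we also have $\E\sum_l|\phi(z)^\tr m_l^\circ|\le1+\eps\le3/2$.

If $y_l\notin\Out$, then $\|m_l^\circ\|_2\le D/n$. So the second sum in \eqref{e2} has mean at most $|\phi(z)^\tr\mu_h|(\Out)$. This is at most $\phi(z)^\tr\beta^\circ+2\eps$, because the negative part of $\phi(z)^\tr\mu_h$ has mass at most $\eps$.

Finally, $b_{\beta^\circ}(z)\le P_h(\Out|z)/\eps$ by \eqref{lin}. The left side of \eqref{e3} therefore has mean at most $AH\lambda_{h+1}(\Out)/\eps\le AHB/(D\eps)\le\zeta/2$.

(b) Since $|\Delta_z|\le P_h(\cdot|z)+\varrho\lambda_{h+1}$, we can write $|\Delta_z|=\chi_z\cdot(P_h(\cdot|z)+\varrho\lambda_{h+1})$ with $0\le\chi_z\le1$. With $z_i=(s_i,a_i)$, set
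\[
q(s_i')=\nu_i\,e(z_i)\chi_{z_i}(s_i'),\qquad q(y_l)=\frac{\varrho(y_l)}{n}\,\nu\big[e(z)\chi_z(y_l)\big].
\]
For any bounded $f$, the conditional mean of $\sum_yq(y)f(y)$ is $\nu[e(z)\int f\,d|\Delta_z|]$. In particular, $\E\|q\|_1=\nu[e^2]$. Also, $\E[\Sigma_\nu M^\circ-C_\nu]=\nu[\phi(z)\int\bar\phi^\tr d\Delta_z]$. Thus the quadratic form of $\E J_\nu(M^\circ,q)$ at $(u,\vartheta)$ is
\[
\nu\Big[(\phi^\tr u)^2+2\,\phi^\tr u\int\bar\phi^\tr\vartheta\,d\Delta_z+e(z)\int(\bar\phi^\tr\vartheta)^2\,d|\Delta_z|\Big].
\]
By Cauchy--Schwarz, the last term is at least $(\int\bar\phi^\tr\vartheta\,d\Delta_z)^2$, so the form is nonnegative. The quantity $\|q\|_1$ and the random entries of $J_\nu$ are standard sums. If they are typical, then $J_\nu$ is within $\xi/4$ of its mean in operator norm.

(c) By \eqref{ez}, every neighborhood satisfies $\nu[e^2]\le4\eps^2+(2D/n)\sum_i\bar P_h\mathbf 1_{\Out'}(s_i)$. The last term is a standard sum with mean at most $2DHB/D'\le\eps^2/2$.
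\end{proof}

We also need uniform convergence over three parametric classes. Let $\mathcal V$ contain the functions $V_h$ of the form \eqref{Q} with $\|w_h\|_2,\|\beta_h\|_2\le2B$. Let $\mathcal U$ contain the functions $U_\beta(s)=\min\{1,\max_ab_\beta(s,a)\}$ with $\|\beta\|_2\le2B$. Finally, set
\[
\alpha=8A\eps,\qquad\kappa=\alpha+6\eps,
\]
and let $\mathcal F$ contain the following functions, for $\|u\|_2,\|v\|_2\le6B$:
\[
f_{u,v}=\min\{1,(X_{u,v}-A\alpha)_+\},\qquad X_{u,v}(s)=\max_a|\phi(s,a)^\tr u|+A\max_a\big(\phi(s,a)^\tr v-\kappa\big)_+ .
\]
Write $\psi_h=(r_h+P_hV_{h+1})/(2H)$ for the regression target.

\begin{lem}[Concentration]\label{lemConc}
For some $n=O(d^3(D'/\xi)^2\log(D'/(\xi\delta')))$, the following event $\mathcal G$ has probability at least $1-\delta'$. For all $h$ and all $\nu\in\Nb_h$:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item $\|c_\nu-\nu[\phi\psi_h]\|_2\le\xi$ and, if $h<H$, $\|C_\nu-\nu[\phi\,(P_h\bar\phi)^\tr]\|_{\mathrm{op}}\le\xi$.
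\item If $h\ge3$ and $y_i$ are the step-$(h-1)$ states of batch $h$, then $\sum_i\nu_i\bar P_{h-1}f(y_i)\le\nu[f]+\xi$ for all $f\in\mathcal F$.
\item $\lambda_h'(f)\le n^{-1}\sum_if(s_i)+\xi$ for all $f\in\mathcal F\cup\mathcal U$.
\item If $h\le H-2$, then \eqref{e1}--\eqref{e4} have a solution with slack $\xi/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (iv) follows from Claim \ref{clmRef}. For fixed $f$, and for a fixed $V\in\mathcal V$ in place of $V_{h+1}$, each coordinate in (i)--(iii) compares a standard sum with its mean. We condition on $\Nb_h$ and the $s_i$ for (i), and on $\Nb_h$ and the $y_i$ for (ii).

Each class has at most $2d$ parameters and is $O(AH/\eps)$-Lipschitz in them. So it has a $\xi/(32d)$-net in supremum norm of size $\exp(O(d\log(D'/\xi)))$. A union bound using \eqref{hoef}, over the nets, steps, coordinates and neighborhoods, completes the proof.
\end{proof}

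On $\mathcal G$, parts (iii) and \eqref{e3} give
\begin{equation}\label{rare}
\lambda_h'(U_{\beta_h})\le2\zeta .
\end{equation}

\subsection{Estimation error}

Let $\bar w_h=(\theta_h+\mu_h(V_{h+1}))/(2H)$. Then $\|\bar w_h\|_2\le B$ and $|\psi_h-\phi^\tr\bar w_h|\le\eps$. On $\mathcal G$, the vector $\bar w_h$ satisfies \eqref{val} with slack, because
\[
\|\Sigma_\nu\bar w_h-c_\nu\|_{(\Sigma_\nu+\xi I)^{-1}}\le\nu\big[(\phi^\tr\bar w_h-\psi_h)^2\big]^{1/2}+\sqrt\xi\le\sqrt2\,\eps+\eps/7 .
\]
Given an emulator at step $h$ and a function $f:\S\to[0,1]$, define
\begin{equation}\label{omega}
\vartheta=\mu_{h+1}(f),\qquad F=\bar\phi^\tr\vartheta,\qquad\omega=\mu_h(F),\qquad\hat\omega=M\vartheta=\sum_lF(y_l)m_l .
\end{equation}
Thus $\phi^\tr\omega$ approximates the two-step expectation $P_h\bar P_{h+1}f$, and $\phi^\tr\hat\omega$ is the emulator's prediction of it. By \eqref{lin} and \eqref{e1},
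\begin{equation}\label{omegaB}
|F-\bar P_{h+1}f|\le\eps,\quad|F|\le2,\quad|P_hF-\phi^\tr\omega|\le2\eps,\quad\|\vartheta\|_2\le B,\quad\|\omega\|_2\le2B,\quad\|\hat\omega\|_2\le4B .
\end{equation}

\begin{lem}[Local error]\label{lemEst}
Let $\nu$ satisfy Lemma \ref{lemConc}(i), and let the emulator satisfy \eqref{e1}.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item If $J_\nu(M,q)\succeq-xI$ with $x\ge0$, then for every $f:\S\to[0,1]$,
\[
\|\hat\omega-\omega\|_{\Sigma_\nu}^2\le33\eps^2+8\|q\|_1+74dx .
\]
In particular, \eqref{e4} implies $\|\hat\omega-\omega\|_{\Sigma_\nu}\le10\eps$.
\item Constraint \eqref{val} implies $\|w_h-\bar w_h\|_{\Sigma_\nu}\le10\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $u=\hat\omega-\omega$ and $\sigma=\|u\|_{\Sigma_\nu}$, so $\|u\|_2\le6B$. Evaluating the quadratic form of $J_\nu+xI$ at $(-u,\vartheta)$ gives
\[
2u^\tr(\Sigma_\nu\hat\omega-C_\nu\vartheta)\le\sigma^2+\textstyle\sum_yq(y)F(y)^2+37dx\le\sigma^2+4\|q\|_1+37dx .
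\]
On the other hand, Lemma \ref{lemConc}(i), Cauchy--Schwarz and \eqref{omegaB} give
\[
u^\tr(\Sigma_\nu\hat\omega-C_\nu\vartheta)\ge\sigma^2+\nu\big[\phi^\tr u\,(\phi^\tr\omega-P_hF)\big]-6d\xi\ge\sigma^2-2\sqrt2\,\eps\sigma-6d\xi .
\]
Combine the two, using $4\sqrt2\,\eps\sigma\le\sigma^2/2+16\eps^2$ and $50d\xi\le\eps^2$.

(b) Now let $u=w_h-\bar w_h$ and $\sigma=\|u\|_{\Sigma_\nu}$, so $\|u\|_2\le3B$. By \eqref{val}, $2u^\tr(\Sigma_\nu w_h-c_\nu)\le\sigma^2+9d\xi+4\eps^2$. As in (a), $u^\tr(\Sigma_\nu w_h-c_\nu)\ge\sigma^2-\sqrt2\,\eps\sigma-3B\xi$. Together these give $\sigma^2\le17\eps^2$.
\end{proof}

\subsection{Error propagation}

For $f\ge0$, define
\[
\T_hf(s)=\max_a\ \mathbf 1\{\phi(s,a)^\tr\beta_h\le2\eps\}\,P_hf(s,a).
\]
This is a Bellman operator that ignores pairs whose bonus exceeds one. It is monotone and subadditive, and $\T_hc\le c$ for constants $c\ge0$. We measure the accumulated regression error by
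\[
W_h=\min\{1,\ g_h+\T_hW_{h+1}\},\qquad g_h(s)=\max_a|\phi(s,a)^\tr(w_h-\bar w_h)| .
\]
Say that $f$ is \emph{small at step $h$} if $f\in\mathcal F$ and $\nu[f]\le\alpha$ for all $\nu\in\Nb_h$.

\begin{lem}[Propagation, two steps]\label{lemTwo}
Suppose the step-$h$ emulator satisfies \eqref{e1} and \eqref{e2}, and $f$ is small at step $h+2$. On $\mathcal G$, in the notation of \eqref{omega}:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item $\phi(z)^\tr(\hat\omega-\beta_h)\le\kappa$ for all $z\in Z_h$;
\item $\T_h\T_{h+1}f\le2A\alpha+X_{0,\,\omega-\beta_h}$ on all of $\S$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t=\bar P_{h+1}f$, which takes values in $[0,1]$. For $z\in Z_h$, \eqref{omegaB} and \eqref{e2} give
\[
\phi(z)^\tr\hat\omega\le\sum_l|\phi(z)^\tr m_l|\,(t(y_l)+\eps)\le\sum_l\nu_l^z\,t(y_l)+\phi(z)^\tr\beta_h+5\eps .
\]
Since $\nu^z\in\Nb_{h+2}$, Lemma \ref{lemConc}(ii) bounds the last sum by $\alpha+\eps$. This proves (a).

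For (b), note that $\T_{h+1}f\le At$ because $f\ge0$. At any pair $z$ with $\phi(z)^\tr\beta_h\le2\eps$, \eqref{omegaB} gives
\[
P_ht(z)\le\phi(z)^\tr\omega+3\eps\le\big(\phi(z)^\tr(\omega-\beta_h)-\kappa\big)_++\kappa+5\eps .
\]
Finally, $\kappa+5\eps=\alpha+11\eps\le2\alpha$.
\end{proof}

\begin{lem}[Propagation, all steps]\label{lemMulti}
On $\mathcal G$, there are functions $f_1,\dots,f_H$, with $f_h$ small at step $h$, such that
\[
W_h\le3(H-h+1)A\alpha+f_h+\T_hf_{h+1}.
\]
\end{lem}
\begin{proof}
We use backward induction, starting from $W_{H+1}=0$. Let $u=w_h-\bar w_h$. If $h\le H-2$, apply Lemma \ref{lemTwo} to $f_{h+2}$ and let $v=\omega-\beta_h$. Otherwise, let $v=0$. Set $f_h=f_{u,v}$.

We first check that $f_h$ is small. If $h\le H-2$, Lemma \ref{lemTwo}(a) shows that $(\phi^\tr v-\kappa)_+\le|\phi^\tr(\omega-\hat\omega)|$ on $Z_h$. Otherwise, the left side is zero. For any vector $x$, we have $\nu[\max_a(\phi^\tr x)^2]\le A\|x\|_{\Sigma_\nu}^2$. Hence, by Lemma \ref{lemEst}, each $\nu\in\Nb_h$ satisfies
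\[
\nu[X_{u,v}^2]^{1/2}\le10\sqrt A\,(1+A)\eps\le15A^{3/2}\eps .
\]
Since $(x-c)_+\le x^2/(4c)$ for $c>0$, we obtain $\nu[f_h]\le225A^3\eps^2/(4A\alpha)\le\alpha$.

Next, the inductive hypothesis gives
\[
W_h\le3(H-h)A\alpha+\T_hf_{h+1}+\min\{1,\ g_h+\T_h\T_{h+1}f_{h+2}\}.
\]
By Lemma \ref{lemTwo}(b), the last term is at most $2A\alpha+\min\{1,X_{u,v}\}\le3A\alpha+f_h$.
\end{proof}

Batches $1$ and $2$ use uniform actions and uniform weights. So Lemma \ref{lemConc}(iii) gives $\E f_1(s_1)\le\alpha+\xi$ and $\E\,\T_1f_2(s_1)\le A\lambda_2'(f_2)\le A(\alpha+\xi)$, where $s_1$ is the initial state. We conclude that on $\mathcal G$,
\begin{equation}\label{W1}
\E\,W_1(s_1)\le5HA\alpha=40A^2H\eps .
\end{equation}

\subsection{Policy error}

\begin{lem}[Policy error]\label{lemPolicy}
For any vectors $(w_h,\beta_h)_{h\le H}$, the policy $\pi$ that is greedy for \eqref{Q} satisfies, from every initial state,
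\[
V_1^\star-V_1^\pi\le4H(W_1+H\eps)+H\sum_h\E_\pi U_{\beta_h}(s_h).
\]
\end{lem}
\begin{proof}
Let $E_h=2H(W_h+(H-h+1)\eps)$. We prove by backward induction that
\[
V_h^\star-V_h\le E_h,\qquad V_h-V_h^\pi\le E_h+H\sum_{h'\ge h}\E_\pi[U_{\beta_{h'}}(s_{h'})\mid s_h=\cdot\,].
\]
Both are trivial where $W_h(s)=1$, so suppose $W_h(s)=g_h(s)+\T_hW_{h+1}(s)$. We will use that
\[
|2H\phi^\tr w_h-r_h-P_hV_{h+1}|\le2H(g_h+\eps).
\]

For the first bound, let $z=(s,a)$ with $a$ optimal. If $Q_h(z)=H$, there is nothing to prove. Otherwise $\phi(z)^\tr\beta_h\le2\eps$ and $Q_h(z)\ge2H\phi(z)^\tr w_h$, so
\[
V_h^\star(s)-V_h(s)\le2H(g_h(s)+\eps)+P_h(V_{h+1}^\star-V_{h+1})(z)\le E_h(s).
\]

The second bound is trivial if $U_{\beta_h}(s)=1$. Otherwise $z=(s,\pi_h(s))$ has $\phi(z)^\tr\beta_h\le2\eps$ and $b_{\beta_h}(z)\le U_{\beta_h}(s)$. Since $r_h+P_hV_{h+1}\ge0$,
\[
V_h(s)-V_h^\pi(s)\le2H(g_h(s)+\eps)+HU_{\beta_h}(s)+P_h(V_{h+1}-V_{h+1}^\pi)(z),
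\]
and the inductive hypothesis applies. Adding the two bounds at $h=1$ proves the lemma.
\end{proof}

\subsection{Final bound and complexity}

Take $\delta'=\delta/(2N)$, so that $\mathcal G$ holds in every round with probability at least $1-\delta/2$. By \eqref{rare} and Claim \ref{clmCover}, the average over rounds of $\E_{\pi^k}U_{\beta_h^k}(s_h)$ is at most $3\eps$. For $h=1$, this follows from \eqref{rare} alone. By Lemma \ref{lemPolicy} and \eqref{W1}, the average suboptimality of $\pi^1,\dots,\pi^N$ is at most
\[
160A^2H^2\eps+7H^2\eps .
\]
The final selection loses at most $2H\epstol$ with probability $1-\delta/2$, using $O(\epstol^{-2}\log(N|\mathcal E|/\delta))$ rollouts per policy.

Each convex program has polynomial size, a feasible set of polynomial diameter, and constraints that are polynomially Lipschitz. On $\mathcal G$ it has a solution with inverse-polynomial slack. Its feasible set therefore contains a ball of inverse-polynomial radius (first increase each coordinate of $q$ slightly). The ellipsoid method then finds a solution in polynomial time \citep{gls}. For the other guesses of $\eps$, the iteration limit bounds the running time. \qed

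\section{Theorem \ref{thmArb} proof}\label{appArb}

\subsection{Algorithm}

We first describe one \emph{cycle} of the algorithm, for a given guess $\eps$. Steps beyond $H$, and emulators beyond step $H-2$, are omitted.

{\bf Blocks.} Let $T=\lceil d^3/\epstol^4\rceil$. A level-$0$ block consists of $L$ consecutive episodes, all with the same \emph{scheduled} policy. A level-$j$ block consists of $T$ level-$(j-1)$ blocks. A round is a level-$4$ block, and a cycle consists of rounds $0,\dots,N$. The scheduled policy is uniform in round $0$ and greedy for \eqref{Q} afterwards, with $\beta_1=0$.

{\bf Probes.} To \emph{probe} a block, we choose one of its episodes uniformly in advance and run a specified policy in it. There are three kinds of probes.
\begin{enumerate}[itemsep=0pt,topsep=0pt]
\item Each episode of batch $h$ for round $k$ is a probe of a uniformly chosen round $j<k$. It follows the scheduled policy before step $\min\{\tau,h-1\}$, with $\tau$ uniform in $[H]$, and then acts uniformly. It is not used until round $k$.
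\item Each level-$3$ block receives $n$ probes with the uniform policy.
\item Each block of level $0$, $1$ or $2$ receives one probe with the uniform policy.
\end{enumerate}
The total number $p$ of probes does not depend on $L$, and we set $L=\lceil p^2/\epstol\rceil$. If two probes fall in the same episode, the whole cycle is played uniformly.

{\bf Emulators at steps $h=2,3$.} These change once per level-$3$ block. The probes of the round's $j$th such block, with uniform weights $\nu$, take the place of $(s_i,a_i,s_i')$ in $J_\nu$. This defines the loss
\[
\ell_j(M)=\min\{\|q\|_1+dx:\ q\ge0,\ x\ge0,\ J_\nu(M,q)\succeq-xI\}.
\]
Block $j$ uses an emulator minimizing $\sum_{j'<j}\ell_{j'}(M)+B\sqrt T\|M\|_F^2$ subject to \eqref{e1}--\eqref{e3}. These constraints and the points $y_l$ come from the round's batches, as before. The two emulators determine $\Nb_4$ and $\Nb_5$. We then run the forward and backward passes of Section \ref{secAlg} on steps $h\ge4$.

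{\bf Regressions at steps $h=3,2,1$.} The vector $w_h$ changes once per level-$(h-1)$ block, so $V_{h+1}$ is fixed within each level-$h$ block. There we run projected online gradient descent on the ball of radius $2B$, starting at zero with step size $T^{-1/2}$. Each level-$(h-1)$ block supplies the loss $(\phi(s,a)^\tr w-(r+V_{h+1}(s'))/(2H))^2$, where $(s,a,r,s')$ is the step-$h$ transition of its probe.

\subsection{Regret of a cycle}

Fix $\eps\in[\bar\eps,2\bar\eps]$. Two probes collide with probability at most $p^2/L\le\eps$, and probes occupy at most an $\eps$ fraction of the cycle. At a cost of $O(H\eps)$ per episode, we may therefore analyze an ideal process in which each probe is an additional, independent episode from the chosen initial state. We may ignore round $0$ at the same cost.

In the ideal process, the initial states are fixed in advance. Hence, given the earlier scheduled policies, the batches of round $k$ are i.i.d.\ samples. The corresponding exploration policy draws an initial state and its scheduled policy from a uniform earlier episode. Inequality \eqref{dom} holds when $p_j$ is averaged over round $j$, both for the scheduled policies ($\tau=H$) and for the uniform policy ($\tau=1$). So the proof of Claim \ref{clmCover}(b) shows that
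\begin{equation}\label{leaks}
\text{the cycle averages of }\leak_h(\text{scheduled})\text{ and }\leak_h(\text{uniform})\text{ are at most }\eps^2 .
\end{equation}

The emulators at steps $2$ and $3$ depend on batches $4$ and $5$ only through the points $y_l$. Thus the independence used in Lemma \ref{lemConc} still holds. For polynomial $n$, with probability at least $1-\eps$, the following are true in every level-$3$ block:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item Lemma \ref{lemConc} holds at steps $h\ge4$, and its part (iii) holds at all steps.
\item For $h=2,3$, Claim \ref{clmRef}(a) holds. The block's probes satisfy Claim \ref{clmRef}(b) and the bound on $C_\nu$ in Lemma \ref{lemConc}(i), and their $\Sigma_\nu$ and $\nu[e^2]$ are within $\xi$ of their means.
\end{itemize}
We work on this event, since its failure costs $H\eps$ per episode. For any block, let $\Gamma_h=\E[\phi\phi^\tr]$ at step $h$ under the uniform policy, started from a uniform initial state of the block. For that initial distribution and any $u$,
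\begin{equation}\label{shift}
\sup_\pi\E_\pi\max_a|\phi(s_h,a)^\tr u|\le A^{h/2}\|u\|_{\Gamma_h}.
\end{equation}

\begin{clm}[Online errors]\label{clmOnline}
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item For $h\le3$, the average of $\|w_h-\bar w_h\|_{\Gamma_h}^2$ over level-$(h-1)$ blocks has expectation $O(\eps^2)$.
\item For $h=2,3$, the average of $\sup_f\|\hat\omega-\omega\|_{\Gamma_h}^2$ over level-$3$ blocks is $O(\eps^2)$. The supremum is over $f:\S\to[0,1]$ in \eqref{omega}.
\end{enumerate}
\end{clm}
\begin{proof}
Consider $T$ convex $G$-Lipschitz losses on a convex set of radius $R$. Gradient descent with step size of order $R/(G\sqrt T)$ has regret $O(GR\sqrt T)$. So does follow-the-regularized-leader with a quadratic regularizer of weight of order $G\sqrt T/R$ \citep{shalev}.

(a) Here $G,R=O(B)$, and we compare with $\bar w_h$. Each probe is independent of the current iterate. So the expected average squared distance between $\phi^\tr w_h$ and $\psi_h$ is at most $\eps^2+O(d/\sqrt T)=O(\eps^2)$. Since $|\psi_h-\phi^\tr\bar w_h|\le\eps$, the claim follows.

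(b) Each $\ell_j$ is convex. It is also $d$-Lipschitz, because $\|\Sigma_\nu\|_{\mathrm{op}}\le1$ and a change in $M$ can be absorbed by $x$. The feasible matrices form a convex set of Frobenius radius at most $2B$, which contains $M^\circ$. So the average loss exceeds that of $M^\circ$ by $O(dB/\sqrt T)=O(\eps^2)$.

By Claim \ref{clmRef}(b), $\ell_j(M^\circ)\le\nu[e^2]+2d\xi$. Since $D'\ge NH$, \eqref{ez} gives
\[
e(z)^2\le8\eps^2+2\tilde P_h(\Out_{h+1}(NH)|z).
\]
By \eqref{leaks}, the cycle average of $\ell_j(M^\circ)$ is therefore $O(\eps^2)$. Finally, Lemma \ref{lemEst}(a), whose proof uses only the bound on $C_\nu$, gives $\|\hat\omega-\omega\|_{\Gamma_h}^2\le33\eps^2+74\ell_j(M)+36d\xi$ for every $f$.
\end{proof}

The induction in Lemma \ref{lemMulti} applies down to step $4$. It gives $W_4\le3HA\alpha+f_4+\T_4f_5$, where $f_4$ and $f_5$ are small and fixed within the level-$3$ block. Unrolling the first three steps in any level-$0$ block, we get
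\[
\E\,W_1(s_1)\le3HA\alpha+\sum_{h=1}^3\sup_\pi\E_\pi g_h(s_h)+\sum_{h=2}^3\sup_\pi\E_\pi(\T_h\T_{h+1}f_{h+2})(s_h).
\]
By \eqref{shift}, Claim \ref{clmOnline}(a) and Jensen's inequality, the first sum has expected average $O(A^{3/2}\eps)$.

For the second sum, Lemma \ref{lemTwo}(b) and the bound $\T_h\T_{h+1}f_{h+2}\le1$ give
\[
\T_h\T_{h+1}f_{h+2}\le3A\alpha+A\max_a|\phi^\tr(\omega-\hat\omega)|+f_{0,\,\hat\omega-\beta_h}.
\]
By \eqref{shift} and Claim \ref{clmOnline}(b), the middle term contributes $O(A^{5/2}\eps)$ on average. By Lemma \ref{lemTwo}(a), the last term vanishes on the step-$h$ states of batch $h$. Its mean under $\lambda_h'$ is thus at most $\xi$, by Lemma \ref{lemConc}(iii). By Claim \ref{clmCover}(a), its mean under any policy is at most $2\eps+A^2\leak_h(\text{uniform})$, and \eqref{leaks} applies.

The bonus terms in Lemma \ref{lemPolicy} average at most $3\eps$ per step, by \eqref{rare}, Claim \ref{clmCover}(a) and \eqref{leaks}. Altogether, the expected regret of a cycle is $O(A^2H^2\eps+A^{5/2}H\eps)$ per episode.

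\subsection{Regret bound and complexity}

The length of a cycle does not depend on the guess. Group the cycles into \emph{periods} of $\lceil|\mathcal E|^2/\epstol^2\rceil$ cycles. In each period, a fresh copy of \texttt{EXP3} chooses the guess for each cycle, and its payoff is the cycle's average reward per step. Over $t$ trials, \texttt{EXP3} has expected regret $O(\sqrt{t|\mathcal E|\log|\mathcal E|})$ \citep{auer}. Cycles share no data, so the payoffs of all guesses can be drawn in advance. Hence the expected regret of a period is $O(A^{5/2}H^2\bar\eps)$ per episode.

The regrets $R_1,R_2,\dots$ of the periods are independent and lie in $[0,\Lambda]$, where $\Lambda=\poly(d,H,A,1/\epstol)$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sum_{i\le t}(R_i-2\E R_i)/\Lambda)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,
\[
\sum_{i\le t}R_i\le2\sum_{i\le t}\E R_i+\Lambda\log(1/\delta)\qquad\text{for all }t.
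\]
An unfinished period adds at most $\Lambda$.

Nothing is stored across periods, so memory and time per episode are polynomial. The regularized minimization need only be solved to accuracy $\xi^2$: by strong convexity this moves $M$ by at most $\xi$, and hence each loss by at most $d\xi$. The ellipsoid method achieves this accuracy in polynomial time, since the zero emulator satisfies \eqref{e1}--\eqref{e3} with slack. \qed

\section{Proofs of propositions}\label{appProps}

\subsection{Proposition \ref{propH} proof}

There are $2K$ live states, with feature $e_1$ and reward $1$, and one absorbing dead state, with feature $e_2$ and reward $0$. The initial state is a uniform live state. For each step and live state, one of the two actions is declared correct, independently and uniformly. The correct action leads to a uniform live state. The other does the same, except that it leads to the dead state with probability $\epsmis/2$. Assumption \ref{ass} holds with $\bar\mu_h(\S)=2$, and $V_1^\star=H$.

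Suppose the learner reaches a live state at step $h$. With probability at least $1/2$, it has not seen that state at step $h$ before. In that case it errs with probability $1/2$. So it dies with probability at least $\epsmis/8$ at each step. Its expected regret per episode, averaged over instances, is at least $\sum_{h=1}^H(1-(1-\epsmis/8)^{h-1})=\Omega(H^2\epsmis)$. \qed

\subsection{Proposition \ref{propSQ} proof}

We use the orthogonality argument of \citet{blum}, applied to functions with no low-degree part as in \citet{dachman}. Let $A=2^m$ and $k=\lfloor m/(60C)\rfloor$, and let $p\ge A$ be prime. A state consists of independent uniform vectors $x_1,\dots,x_A\in\{\pm1\}^{[m]\times\mathbb F_p}$. The feature $\phi(s,a)$ lists all parities $\chi_I(x_a)$ with $|I|\le k$, divided by $\sqrt d$. Thus $A\le d\le p^{3k}$.

Let $S$ range over the graphs, on $[m]$, of polynomials over $\mathbb F_p$ of degree at most $m/4$. There are at least $p^{m/4}\ge d^{5C}$ such sets, and any two share at most $m/4$ points. So the functions
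\[
\psi_S=2^{-m}\sum_{I\subseteq S,\ |I|>m/4}\chi_I
\]
are orthogonal and bounded by one. In instance $S$, the reward is Bernoulli with mean $1/2+\psi_S(x_a)/4$.

By Hoeffding's inequality, $\psi_S$ is uniformly within $e^{-m/8}$ of the indicator that all coordinates in $S$ equal $1$. That indicator is an AND of $m$ bits. For $2^{-m}\le\eta\le1/3$, it is uniformly within $\eta$ of a polynomial of degree $O(\sqrt{m\log(1/\eta)})$ \citep{buhrman}. Hence $\epsmis\le A^{-c}$ for large $m$, with $c=\Omega(C^{-2})$. Parseval's identity gives $\|\theta_1\|_2\le\sqrt d$. For large $m$, we also have $\E\max_a\psi_S(x_a)\ge1-e^{-1}-e^{-m/8}\ge0.6$.

Fix the algorithm's random bits, and answer its queries as if all rewards were fair coins. For each query, the error of this answer in instance $S$ is $\langle g,\psi_S\rangle$, for some function $|g|\le1$ that does not depend on $S$. By Bessel's inequality, the answer is invalid for at most $d^{2C}$ sets $S$.

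Let $g_\pi\le A$ be the density of $x_a$ under the policy that is returned. Its value is $1/2+\langle g_\pi,\psi_S\rangle/4$. Since $\E g_\pi^2\le A$, this inner product exceeds $0.1$ for at most $100A$ sets. So for all but $d^{3C}+100A\le d^{5C}/2$ sets, every answer is valid and the policy loses at least $(0.6-0.1)/4=1/8$. Averaging over the random bits completes the proof. \qed

\end{document}
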